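# RECURRENT NEURAL NETWORKS AND FINITE AUTOMATA: A PROOF BY CANCELLATION

Claude

*Autonomous unpublished manuscript*

Siegelmann (1996) proved that recurrent networks simulate all finite automata whenever the activation function has distinct finite limits at $\pm\infty$. This article derives her theorem from one subtraction: two neurons that differ only in their connection to an input line cancel when that line is off. The proof involves no approximation of threshold neurons, no error estimate, and no matrix inversion. In the original setting of unary-coded inputs and exact real arithmetic, it simulates an automaton with $s$ states and $m$ input letters by $2sm$ neurons, in place of $3sm$, and gives the output as an affine function of the activations. We also show that such simulation with affine output is possible for all finite automata exactly when the activation function is not an additive function plus a constant.

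*Key words:* recurrent neural networks, finite automata, activation functions, finite differences.

## 1. INTRODUCTION

A recurrent neural network has $N$ neurons and $m$ input lines. At each step all activations are replaced simultaneously according to

$$x_i^+=\varrho\left(\sum_{j=1}^N a_{ij}x_j+\sum_{j=1}^m b_{ij}u_j+c_i\right),\qquad i=1,\dots,N, \tag{1}$$

where the weights are real and $\varrho:\mathbb R\to\mathbb R$ is the *activation function*. We call such a system a *$\varrho$-net*. Put briefly, each new activation is $\varrho$ applied to an affine function of the old activations and the input. We ask how much must be known about $\varrho$ before these nets can act as finite automata.

### 1.1. Automata

A finite automaton reads a word one letter at a time. The current state and the letter determine the next state, and each state determines an output. One can view a step as having two stages: first list the successor of the current state under every letter, and then select the entry belonging to the letter actually read. If states are written as indicator vectors, the first stage is linear. So the activation function is needed only for the selection.

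### 1.2. Neural Networks and Finite Automata

The main theorem of Siegelmann (1996) says that $\varrho$-nets simulate all finite automata under the following assumption, which involves neither continuity nor monotonicity:

$$\lim_{t\to\infty}\varrho(t)\ \textit{ and }\ \lim_{t\to-\infty}\varrho(t)\ \textit{ exist, are finite, and differ.} \tag{$\star$}$$

We prove this theorem by performing the selection with a pair of neurons. For a bit $u$, the difference

$$\varrho(t+\beta u)-\varrho(t)$$

is exactly zero when $u=0$, whatever $\varrho$ may be. When $u=1$ it is an increment of $\varrho$ at $t$. If that increment is not the same for all $t$, then it can carry one bit of information about the state. Nothing else about $\varrho$ is used.

## 2. PREVIOUS EFFORT

The simulation of automata by threshold neurons goes back to McCulloch and Pitts (1943). Minsky (1967) gave the standard construction, which has one neuron for each pair of a state and a letter. It also works for rectified linear neurons (Korsky and Berwick 2019, Svete and Cotterell 2023). It depends on the activation taking one and the same value at all neurons that are meant to be off, which a strictly increasing sigmoid does not do.

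One remedy is to solve for the weights. Alquézar and Sanfeliu (1995) expressed the transition table as a linear system. Siegelmann (1996) used three $\varrho$-neurons for each of Minsky's. She approximated three threshold functions, deduced that a $3\times3$ matrix is nonsingular, and obtained an exact gate by interpolation.

The other remedy is high gain, which keeps each activation close to one of two levels. Šíma (1997) replaced threshold neurons by analog ones in this way; see Omlin and Giles (1996) and Carrasco *et al.* (2000) for related encodings of automata. Applied to Minsky's net, this is the shortest earlier route to the theorem that we know. One chooses a tolerance according to the weights, chooses a gain according to the tolerance, proves inductively that the errors stay within it, and rounds to recover the state. This route needs only $sm$ neurons and withstands small perturbations, and we claim neither of these advantages. The proof below has no tolerance, gain, or rounding, and its inductive step is an identity.

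We borrow the indexing by states and letters from Minsky. From Siegelmann we borrow the idea of storing a bit as an affine combination of activations. Obtaining products from finite differences of an activation function is also a known device: Lin *et al.* (2017) approximate multiplication by four smooth neurons in this manner. What we add is the observation that a difference of two neurons makes Minsky's selection exact, with no regularity assumption, and so removes the analytic part of the proof.

## 3. SIMULATION

We keep the definitions of Siegelmann (1996). An *automaton* $M=(S,U,Y,f,h)$ has a state set $S$, an input set $U$, an output set $Y$, a next-state map $f:S\times U\to S$, and an output map $h:S\to Y$. It is *finite* if the three sets are finite. We write $f_*(q,\omega)$ for the state reached from $q$ on the word $\omega$, which may be empty.

Letters are coded in unary: $U=\{e_1,\dots,e_m\}$ is the canonical basis of $\mathbb R^m$, and $Y$ consists of canonical basis vectors of $\mathbb R^p$, possibly together with $0$.

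A $\varrho$-net, equipped with an output map $\overline h:\mathbb R^N\to Y$, is an automaton with state set $\mathbb R^N$ whose next-state map $\overline f$ is given by Eq. (1). It *simulates* $M$ if there are maps $\mathrm{ENC}:S\to\mathbb R^N$ and $\mathrm{DEC}:\mathbb R^N\to S$ such that, for all states $q$ and words $\omega$,

$$f_*(q,\omega)=\mathrm{DEC}\,[\overline f_*(\mathrm{ENC}\,[q],\omega)],\qquad h(q)=\overline h(\mathrm{ENC}\,[q]). \tag{2}$$

In particular, the net takes one step per letter.

This definition puts no restriction on $\mathrm{DEC}$ or $\overline h$. To ensure that the net itself does the computing, we ask for more. The simulation has *affine output* if there is an affine map $C:\mathbb R^N\to\mathbb R^p$ such that, for all $q$ and $\omega$,

$$C(X)=\overline h(X)=h(f_*(q,\omega)),\qquad\text{where } X=\overline f_*(\mathrm{ENC}\,[q],\omega). \tag{3}$$

## 4. MAIN RESULT

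Property $(\star)$ enters only through the following fact, whose short proof is in Section 5.

**Lemma 1.** If $\varrho$ satisfies $(\star)$, then there are $\alpha,\beta\in\mathbb R$ with

$$\varrho(\alpha+\beta)-\varrho(\alpha)\ne\varrho(\beta)-\varrho(0). \tag{$\diamond$}$$

**Theorem 1.** If $\varrho$ satisfies $(\star)$, then every finite automaton with $s$ states and $m$ input letters is simulated, with affine output, by a $\varrho$-net of $2sm$ neurons.

*Proof of the Theorem.* Take $\alpha,\beta$ as in $(\diamond)$ and put $D(t)=\varrho(t+\beta)-\varrho(t)$, so that $D(\alpha)\neq D(0)$. For each $r\in S$ and $v=1,\dots,m$ the net has two neurons, $x_{rv}$ and $x'_{rv}$. Define the following affine functions of the activations:

$$g_r=\frac{\sum_{v=1}^m(x_{rv}-x'_{rv})-D(0)}{D(\alpha)-D(0)},\qquad z_{rv}=\sum_{q\,:\,f(q,e_v)=r}g_q. \tag{4}$$

The update equations are

$$x_{rv}^+=\varrho(\alpha z_{rv}+\beta u_v),\qquad (x'_{rv})^+=\varrho(\alpha z_{rv}), \tag{5}$$

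and they have the form (1). Say that a vector of activations *represents* the state $q$ if it gives $g_q=1$ and $g_r=0$ for all $r\ne q$.

1. Let the input be $u=e_w$. The two neurons in Eq. (5) receive the same value unless $v=w$. Hence, for any numbers $z_{rv}$,

   $$\sum_{v=1}^m\left(x_{rv}^+-(x'_{rv})^+\right)=D(\alpha z_{rw}).$$

   By Eq. (4), the new value of $g_r$ is therefore

   $$g_r^+=z_{rw}\qquad\text{whenever } z_{rw}\in\{0,1\}. \tag{6}$$

   If the current vector represents $q$, then $z_{rw}$ is $1$ for $r=f(q,e_w)$ and $0$ for every other $r$. So the next vector represents $f(q,e_w)$.

2. Let $\mathrm{ENC}\,[q]$ be the vector given by the right sides of Eq. (5) with $u=e_1$, and with $z_{rv}$ replaced by $1$ for $r=q$ and by $0$ for $r\neq q$. It represents $q$ by Eq. (6). By induction, $\overline f_*(\mathrm{ENC}\,[q],\omega)$ represents $f_*(q,\omega)$. Let $\mathrm{DEC}$ send each vector to the state it represents, and to a fixed state if it represents none. Then Eqs. (2) and (3) hold with $\overline h=h\circ\mathrm{DEC}$ and $C=\sum_r g_r\,h(r)$. ■

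Two conventions of Siegelmann (1996) are easily accommodated. She passes the output through $\varrho$. For this, take $y_l=\varrho(c\,C_l)$, where $C_l$ is the $l$th coordinate of $C$ and $\varrho(c)\neq\varrho(0)$; the output bits $1$ and $0$ then appear as $\varrho(c)$ and $\varrho(0)$. She also uses the zero vector for the absence of input. This can be counted as one more letter, because its indicator $1-\sum_v u_v$ is affine in $u$.

## 5. PROOF OF THE LEMMA

*Proof.* The two limits differ, so $\varrho$ is not constant. Choose $\beta$ with $\varrho(\beta)\neq\varrho(0)$. The right side of $(\diamond)$ is then nonzero, while the left side tends to $0$ as $\alpha\to\infty$. Any sufficiently large $\alpha$ will do. ■

The constants depend only on $\varrho$, not on the automaton, and they need not be large. For the hyperbolic tangent and the logistic function, strict concavity on $[0,\infty)$ shows that $\alpha=\beta=1$ works.

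## 6. A CONVERSE

The proof of Theorem 1 is complete. We close by showing that the one inequality it uses is also necessary.

**Theorem 2.** For an arbitrary function $\varrho:\mathbb R\to\mathbb R$, the following are equivalent:

(i) Every finite automaton is simulated with affine output by some $\varrho$-net.

(ii) Inequality $(\diamond)$ holds for some $\alpha,\beta$; that is, $\varrho-\varrho(0)$ is not additive.

*Proof.* The proof of Theorem 1 uses only $(\diamond)$, so (ii) implies (i).

For the other direction we use the familiar exclusive-or obstruction (Minsky and Papert 1969). Suppose that $L=\varrho-\varrho(0)$ is additive. Then $\varrho(t+t')=L(t)+\varrho(t')$, and Eq. (1) splits into a function of $x$ plus a function of $u$. From a fixed initial vector, the state after the word $e_ie_j$ thus has the form $P_i+Q_j$. Consequently the values $y_{ij}=C(P_i+Q_j)$ of any affine map $C$ satisfy

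$$y_{11}+y_{22}=y_{12}+y_{21}.$$

Now take the parity automaton, with $S=\{1,2\}$, $f(q,e_1)=q$, $f(q,e_2)=3-q$, and $h(q)=e_q$. Started in state $1$, it requires the left side to be $2e_1$ and the right side to be $2e_2$. So (i) fails. ■

A continuous additive function is linear. Among continuous activation functions, therefore, those that simulate all finite automata with affine output are precisely the non-affine ones.

## REFERENCES

ALQUÉZAR, R., and SANFELIU, A. 1995. An algebraic framework to represent finite state machines in single-layer recurrent neural networks. Neural Computation **7**(5):931–949.

CARRASCO, R. C., FORCADA, M. L., VALDÉS-MUÑOZ, M. Á., and ÑECO, R. P. 2000. Stable encoding of finite-state machines in discrete-time recurrent neural nets with sigmoid units. Neural Computation **12**(9):2129–2174.

KORSKY, S. A., and BERWICK, R. C. 2019. On the computational power of RNNs. arXiv:1906.06349.

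LIN, H. W., TEGMARK, M., and ROLNICK, D. 2017. Why does deep and cheap learning work so well? J. Stat. Phys. **168**:1223–1247.

MCCULLOCH, W. S., and PITTS, W. 1943. A logical calculus of the ideas immanent in nervous activity. Bull. Math. Biophys. **5**:115–133.

MINSKY, M. L. 1967. Computation: finite and infinite machines. Prentice-Hall, Englewood Cliffs, NJ.

MINSKY, M. L., and PAPERT, S. 1969. Perceptrons. MIT Press, Cambridge, MA.

OMLIN, C. W., and GILES, C. L. 1996. Constructing deterministic finite-state automata in recurrent neural networks. J. ACM **43**(6):937–972.

SIEGELMANN, H. T. 1996. Recurrent neural networks and finite automata. Computational Intelligence **12**(4):567–574.

ŠÍMA, J. 1997. Analog stable simulation of discrete neural networks. Neural Network World **7**:679–686.

SVETE, A., and COTTERELL, R. 2023. Recurrent neural language models as probabilistic finite-state automata. arXiv:2310.05161.
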